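# Estimating a convex function of several variables by rearranging its gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex regression estimate of Birke and Dette sorts the derivative of a kernel estimate and integrates the result. We study this construction for $d\ge2$ covariates, with sorting replaced by Brenier's rearrangement of the gradient. The regression function is assumed smooth and strongly convex, and is estimated on a smooth convex domain inside the design region. We show that the rearrangement moves a function in $L^p$, $1<p<\infty$, by at most a constant times the squared $L^{2p}$-error of its gradient. In the uniform norm a logarithm is needed, which is absent for $d=1$. For the Nadaraya–Watson estimate with bandwidth of order $n^{-1/(d+4)}$ and errors with all moments, the rate $n^{-2/(d+4)}$ is retained, and we determine the limit distribution of the estimation error averaged over the domain. It involves a stationary optimal transport rearrangement of a Gaussian field and a new bias, which solves an elliptic Neumann problem. This bias is not local: the boundary alone can create it throughout the interior.

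AMS Subject classification: 62G08, 62G20, 49Q22

Keywords and Phrases: convex regression, convex rearrangement, optimal transport, Nadaraya–Watson estimate, nonlocal bias

## 1 Introduction

Cost and production functions are often known to be convex or concave, and they usually depend on several variables. They can be estimated by constrained least squares [see Seijo and Sen (2011) or Kur, Gao, Guntuboyina and Sen (2024)] or by the convex envelope of a smoother [see Aguilera, Forzani and Morin (2011) or Chen, Chernozhukov, Fernández-Val, Kostyshak and Luo (2021)]. For one covariate, Birke and Dette (2007) proposed to differentiate a kernel estimate, rearrange the derivative increasingly, and integrate. Under their bandwidth conditions the result is first order equivalent to the kernel estimate.

Vectors cannot be sorted, but by a theorem of Brenier (1991) every square integrable vector field has the same distribution as exactly one gradient of a convex function. Lachièze-Rey and Davydov (2011) used this to define the convex rearrangement of a function of several variables, and proved laws of large numbers for rough Gaussian fields. We ask a question that does not seem to have been raised: *does the multivariate version of the Birke–Dette estimate keep the accuracy of the kernel estimate, and what is its limit when the convexity constraint is active?*

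The difficulty is that the construction uses only gradients. At the usual bandwidth $h\asymp n^{-1/(d+4)}$ these have an error of order $h$, whereas the function has an error of order $h^2$. For a smooth, strongly convex regression function we show that the loss does not occur in $L^p$, $p<\infty$, and we find the spatially averaged limit distribution. It contains a bias that depends on the whole domain. The proof rests on two deterministic inequalities, including a uniform Lipschitz bound for the rearranged gradient.

For $d=1$, the error reduction by monotone rearrangement is known from Chernozhukov, Fernández-Val and Galichon (2009), and limit laws from Anevski and Fougères (2019). For $d\ge2$, the $L^2$-stability of Brenier's map near a smooth map is due to Ambrosio [see Gigli (2011)]. Linearization for rough targets was developed by Goldman, Huesmann and Otto (2021).

The closest result is Theorem 2.1 of González-Sanz, Mordant and Sheng (2026), whose method of testing against solutions of a Neumann problem we use. Their remainder is quadratic up to a logarithm in $L^1$, and of order less than two in $L^q$, $1<q<d/(d-1)$. In our problem the quadratic term is as large as the statistical error, so it must be bounded without loss and then evaluated. Stationary optimal transport goes back to Huesmann and Sturm (2013) and Huesmann (2016). A Neumann corrector also appears in regularized transport [see González-Sanz and Nutz (2026)].

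Section 2 defines the estimate and states the limit theorem. Section 3 contains the deterministic inequalities, and Section 4 gives two examples. The proofs are in the Appendix.

## 2 Convex estimation

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be bounded, open and convex with $C^\infty$ boundary. Consider the model

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n.$$

The $X_i$ are i.i.d. with a density $w$ that is smooth and positive in a neighbourhood of $\bar\Omega$, and $\sigma$ is continuous and positive. The $\varepsilon_i$ are i.i.d., independent of the design, with mean $0$, variance $1$ and finite moments of all orders. We assume throughout that

$$m\in C^\infty(\mathbb R^d),\qquad \mu I\le\nabla^2m\le\Lambda I\quad\text{for some }0<\mu\le1\le\Lambda,\tag{2.1}$$

and write $T=\nabla m$, $S=\nabla^2m$, $A=S^{-1}$. Let $K$ be a smooth, radial, compactly supported kernel with integral one, and let

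$$\hat m(x)=\frac{\sum_iK((x-X_i)/h)\,Y_i}{\sum_iK((x-X_i)/h)}.$$

For $f\in W^{1,2}(\Omega)$, Brenier's theorem gives a unique convex function $f_C$ on $\Omega$ such that

$$\int_\Omega\varphi(\nabla f_C)\,dx=\int_\Omega\varphi(\nabla f)\,dx\quad\text{for all bounded Borel }\varphi,\qquad\int_\Omega f_C=\int_\Omega f.\tag{2.2}$$

Our estimate is $\hat m_C$. On an interval this is the estimate of Birke and Dette with their $L^2$-optimal constant of integration and their second bandwidth set to zero.

We suppose that

$$h\to0,\qquad\tau:=(nh^{d+2})^{-1/2}\to0.\tag{2.3}$$

The noise of $\nabla\hat m$ has size $\tau$, so the rearrangement moves points over distances of order $\tau$. The relevant parameter is therefore $\gamma=\lim h/\tau=\lim(nh^{d+4})^{1/2}$. Heuristically, a second order expansion of (2.2) around $T$ gives, with $v^{\otimes2}=vv^\top$,

$$\int_\Omega\nabla\varphi(T)\cdot\nabla(f-f_C)\approx-\frac12\int_\Omega\nabla^2\varphi(T):\big[(\nabla f-T)^{\otimes2}-(\nabla f_C-T)^{\otimes2}\big].$$

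This is an elliptic equation for $f-f_C$, driven by the covariance that the rearrangement removes from the gradient. Accordingly, the limit has a local and a global part.

*The local part.* Let $G$ be the convolution of $K$ with standard white noise, and put

$$s^2=\frac{\sigma^2}{w},\qquad b=\Big(\frac{\Delta m}2+\frac{\nabla m\cdot\nabla w}{w}\Big)\int z_1^2K,\qquad\Sigma=s^2\int(\nabla K)^{\otimes2}.$$

For $x\in\Omega$ let $\eta_x(z)=\gamma s(x)G(z/\gamma)$, with $\eta_x=0$ if $\gamma=0$. A *stationary rearrangement* of $\eta_x$ is a field $\zeta$, jointly stationary with $\eta_x$, for which $\zeta(0)$ and $\nabla\zeta(0)$ are square integrable and, almost surely,

$$\begin{gathered}z\mapsto\tfrac12z^\top S(x)z+\zeta(z)\ \text{ is convex on }\mathbb R^d,\\ \int\chi(S(x)z+\nabla\zeta(z))\,dz=\int\chi(S(x)z+\nabla\eta_x(z))\,dz\quad\text{for all }\chi\in C_c(\mathbb R^d).\end{gathered}\tag{2.4}$$

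We denote by $Z_x$ a stationary rearrangement that has mean zero and is a function of $\eta_x$. For $\gamma=0$ we have $Z_x=0$.

*The global part.* Put $\Gamma(x)=\Sigma(x)-E\,\nabla Z_x(0)^{\otimes2}$. For a function $g$ with mean $\bar g$ on $\Omega$, let $u_g$ be the mean zero solution of

$$-\operatorname{div}(A\nabla u)=g-\bar g\ \text{ in }\Omega,\qquad A\nabla u\cdot\mathbf n=0\ \text{ on }\partial\Omega,$$

and let $\varphi_g=u_g\circ T^{-1}$. Define $P$ by

$$\int_\Omega Pg=-\frac12\int_\Omega\Gamma:\nabla^2\varphi_g(T)\qquad\text{for all }g\in L^2(\Omega).\tag{2.5}$$

**Theorem 2.1.** *Assume the conditions above, and let $(nh^{d+4})^{1/2}\to\gamma\in[0,\infty)$. Then $Z_x$ exists and is unique for almost every $x$, and $\Gamma$ and $P$ belong to $L^q(\Omega)$ for all $q<\infty$. For every continuous function $\Psi$ on $\bar\Omega\times\mathbb R^2$ of polynomial growth,*

$$\int_\Omega\Psi\Big(x,\frac{\hat m-m}{\tau^2},\frac{\hat m_C-m}{\tau^2}\Big)dx\longrightarrow\int_\Omega E\,\Psi\big(x,\ \gamma^2b(x)+\eta_x(0),\ \gamma^2b(x)+Z_x(0)-P(x)\big)\,dx$$

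*in probability.*

**Corollary 2.2.** *Assume the model above and (2.3), and let $1<p<\infty$. Norms are taken on $\Omega$.*

*(a) $\|\hat m_C-\hat m\|_p=O_P(h^4+\tau^2)$. This is $o_P((nh^d)^{-1/2})$ if $nh^{d+4}\to\infty$ and $nh^{d+8}\to0$.*

*(b) If $nh^{d+4}\to\gamma^2\in(0,\infty)$, then in probability*

$$h^{-2p}\|\hat m_C-m\|_p^p\to\int_\Omega E\big|b(x)+\gamma^{-2}(Z_x(0)-P(x))\big|^p\,dx<\infty.$$

*(c) If $nh^{d+4}\to0$, then $\|nh^{d+2}(\hat m_C-m)+P\|_p\to0$ in probability, where $P$ is defined with $\Gamma=\Sigma$.*

**Remark 2.3.** If $nh^{d+4}=O(1)$, no convex estimate is equivalent to $\hat m$ in the sense of (a). Indeed, by Lemma A.4 a second difference of $\hat m$ with step $h$ equals $O(h^2)$ plus $\tau h$ times an asymptotically nondegenerate normal variable. It is therefore below $-\tau h=-(nh^d)^{-1/2}$ with probability bounded away from zero, while second differences of convex functions are nonnegative.

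Theorem 2.1 describes the error averaged over $\Omega$. We do not prove convergence at a prescribed point, and we have no closed form for the law of $Z_x$ when $\gamma>0$.

## 3 Further discussion

The following inequalities apply to any preliminary estimate. They use only (2.1) and the assumptions on $\Omega$, and the constants depend only on $\Omega$, $m$ and $p$.

**Theorem 3.1.** *For $2\le p\le\infty$ and $f\in W^{1,p}(\Omega)$,*

$$\|\nabla f_C-\nabla m\|_p\le C\|\nabla f-\nabla m\|_p.$$

**Theorem 3.2.** *For $1<p<\infty$ and $f\in W^{1,2p}(\Omega)$,*

$$\|f_C-f\|_p\le C\|\nabla f-\nabla m\|_{2p}^2.\tag{3.1}$$

*If $\|\nabla f-\nabla m\|_\infty\le\epsilon\le\frac12$, then*

$$\|f_C-f\|_\infty\le C\epsilon^2\log(1/\epsilon).\tag{3.2}$$

The case $p=\infty$ of Theorem 3.1 is perhaps unexpected. Brenier's rearrangement linearizes to a Helmholtz projection, which is unbounded on $L^\infty$. The proof uses the fact that the field being rearranged is itself a gradient.

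On the interval $[0,1]$ there is no logarithm in (3.2). There $f_C(x)-f_C(0)=\max_t\{tx-\int_0^1(t-f')_+\}$, and hence

$$(f-f_C)(x)-(f-f_C)(0)=\min_t\Big\{\int_0^x(f'-t)_++\int_x^1(t-f')_+\Big\}.$$

The choice $t=m'(x)$ shows that this lies in $[0,\epsilon^2/\mu]$. Likewise, on an interval (2.5) gives the local expression $P=\Gamma/(2m'')$ minus its mean. Both features are lost in higher dimensions.

## 4 Examples

### 4.1 The logarithm is necessary

Let $\Omega$ be the unit ball and $m(x)=|x|^2/2$. Let $f-m$ be a radial sawtooth function with slopes $\pm\epsilon$, and let its period tend to zero.

Then $f\to m$ uniformly, and $|\nabla f|$ converges in law to $|R\pm\epsilon|$, where $R$ has distribution function $r^d$ and the sign is an independent fair sign. Up to a constant, $f_C$ converges locally uniformly to a radial function $\phi(|x|)$ [Lachièze-Rey and Davydov (2011), Theorem 1.2]. Its slope $v=\phi'(r)$ satisfies

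$$r^d=\tfrac12\big[(v+\epsilon)^d+(v-\epsilon)^d\big],\qquad\epsilon\le v\le1-\epsilon.$$

Thus $r-\phi'(r)=(d-1)\epsilon^2/(2r)+O(\epsilon^4/r^3)$ for $2\epsilon\le r\le\frac12$. After integration we find, for a sufficiently short period,

$$\operatorname{osc}(f-f_C)\ge\frac{d-1}2\,\epsilon^2\log(1/\epsilon)-O(\epsilon^2).$$

So (3.2) is sharp for every $d\ge2$. The range $\frac14\le r\le\frac12$ shows that the exponent in (3.1) is sharp too.

### 4.2 A bias created by the boundary

Let $\Omega$ be the unit disc in $\mathbb R^2$ and $m(x)=\frac12x^\top Sx$, where $S$ is not a multiple of $I$. Let $\sigma$ and $w$ be constant near $\bar\Omega$. For $\gamma=0$ we have $\Gamma=cI$ with $c>0$, and with $u=u_g$ equation (2.5) reads

$$\int_\Omega Pg=-\frac c2\int_\Omega\operatorname{tr}(A^2\nabla^2u)=-\frac c2\oint x^\top A^2\nabla u\,d\theta.$$

Compactly supported $u$ give $\operatorname{div}(A\nabla P)=0$, so $P$ is real analytic.

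On the circle, $A\nabla u=\omega t$ for a scalar $\omega$ and the unit tangent $t$. Moreover $\partial_\theta u=\omega\,t^\top St$, $t^\top St=\det S\cdot x^\top Ax$ and $2x^\top At=\partial_\theta(x^\top Ax)$. Therefore

$$\int_\Omega Pg=-\frac{c}{4\det S}\oint\partial_\theta u\;\partial_\theta\log(x^\top Ax)\,d\theta.$$

The boundary values of $u$ are arbitrary and $x^\top Ax$ is not constant on the circle. Hence $P\ne0$ almost everywhere in the disc, although the curvature and the noise level are the same at all points. On an interval the same assumptions give $P=0$.

The conclusion persists at the usual bandwidth order for all small $\gamma>0$. There $\Gamma$ is again constant, so $P$ is analytic. Theorem 2.1 with a diagonal choice of bandwidths shows that $\int Pg$ is continuous at $\gamma=0$ for every continuous $g$.

## 5 Appendix: Proofs

For a given $f$ write

$$D=f-f_C,\qquad e=|\nabla f-T|,\qquad a=|\nabla f_C-T|.$$

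Fix a smooth radial function $\rho$, supported in the open unit ball, with integral one and vanishing second moments. Put $\rho_r=r^{-d}\rho(\cdot/r)$. The map $T$ is a bi-Lipschitz diffeomorphism of $\mathbb R^d$, and $\nabla\varphi_g(T)=A\nabla u_g$. Since $\int D=0$,

$$\int_\Omega gD=\int_\Omega\nabla\varphi_g(T)\cdot\nabla D.\tag{5.1}$$

We use the standard maximal theorems, the extension operator of Stein (1970), and the following results.

**(F1)** For $1<q<\infty$ and $k\ge0$ we have $\|u_g\|_{W^{k+2,q}}\le C\|g\|_{W^{k,q}}$, and local Schauder estimates hold up to the boundary [Agmon, Douglis and Nirenberg (1959)]. Also $u_g=\int\mathcal N(\cdot,y)g(y)\,dy$ with $|\nabla_y\mathcal N(x,y)|\le C|x-y|^{1-d}$ [see Krasovskii (1967) or Shen (2018)].

**(F2)** A convex function $v$ on $\mathbb R^d$ with $|\partial v(E)|=|E|$ for all Borel sets $E$ is a quadratic polynomial. This is the Jörgens–Calabi–Pogorelov theorem [see Figalli (2017)].

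**(F3)** Let $\varphi\in C_c^\infty(\mathbb R^d)$, and let $\Pi_{j-1}(y;\cdot)$ be its Taylor polynomial of degree $j-1$ at $y$. If $V$ is the Hardy–Littlewood maximal function of $|\nabla^j\varphi|$, then [Bojarski and Hajłasz (1993)]

$$|\varphi(y')-\Pi_{j-1}(y;y')|\le C|y'-y|^j\big(V(y)+V(y')\big).$$

### 5.1 Proof of Theorem 3.1

For $p=2$ we recall the known argument. With $m^*$ the convex conjugate of $m$, the quantity $m(x)+m^*(y)-x\cdot y$ lies between $|y-T(x)|^2/(2\Lambda)$ and $|y-T(x)|^2/(2\mu)$. By (2.2) and the optimality of Brenier's map, its integral over $\Omega$ is no larger for $y=\nabla f_C$ than for $y=\nabla f$. Hence

$$\|a\|_2^2\le(\Lambda/\mu)\|e\|_2^2.\tag{5.2}$$

For $p>2$ we use a level set argument in the spirit of Caffarelli and Peral (1998). It needs two lemmas, which are proved in Sections 5.2 and 5.3.

**Lemma A.1.** *Let $B_r(x_0)\subset\Omega$, and let $F\in C_c^\infty(B_r(x_0);\mathbb R^d)$ satisfy $|\nabla^jF|\le r^{-d-j}$ for $j\le2$. With $W(y)=(r+|y-T(x_0)|)^{-d-1}$,*

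$$\Big|\int F\cdot\nabla D\Big|\le C\int_\Omega\Big\{a^2\big[W(T)+W(\nabla f_C)\big]+e^2\big[W(T)+W(\nabla f)\big]\Big\}dx.$$

For $t,\delta>0$ define measures on $\mathbb R^d$ by

$$\alpha_t(E)=\int_{\{a>t\}}a^2\big[1_E(T)+1_E(\nabla f_C)\big]dx,\qquad\beta_t(E)=\int_{\{e>\delta t\}}e^2\big[1_E(T)+1_E(\nabla f)\big]dx.$$

**Lemma A.2.** *For every $L\ge1$ there is $\delta>0$, independent of $f$, with the following property. Suppose that $f_C$ is differentiable at $x\in\Omega$, that $t>0$, and that*

1. *$\alpha_t(B_R(T(x)))\le Lt^2R^d$ for all $R\ge t$;*
2. *$\beta_t(B_R(T(x)))\le\delta t^2R^d$ for all $R\ge t$;*
3. *$\operatorname{dist}(\nabla f_C(x),T(\Omega))\le\delta t$.*

*Then $a(x)\le t$.*

Let $2<p<\infty$. By (2.2), $\|a\|_p<\infty$, and condition 3 fails on a set of measure at most $|\{e>\delta t\}|$. Applying the weak type maximal inequality to conditions 1 and 2, we obtain

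$$|\{a>t\}|\le\frac{C}{Lt^2}\int_{\{a>t\}}a^2+\frac{C}{\delta t^2}\int_{\{e>\delta t\}}e^2+|\{e>\delta t\}|,$$

where $C$ does not depend on $L$. Integration against $pt^{p-1}dt$ gives

$$\|a\|_p^p\le\frac{Cp}{L(p-2)}\|a\|_p^p+C_{p,\delta}\|e\|_p^p.$$

The assertion follows by choosing $L$ large.

For $p=\infty$ take $t=\|a\|_\infty/2$, which is finite and may be assumed positive. Since $a\le2t$, condition 1 holds everywhere with a fixed $L$. If $\|e\|_\infty\le\delta t$, then conditions 2 and 3 hold almost everywhere, so $a\le t$ almost everywhere. This is impossible, and therefore $\|a\|_\infty\le2\|e\|_\infty/\delta$. □

### 5.2 Proof of Lemma A.1

Put $g=-\operatorname{div}F$. The kernel bound in (F1) gives $|u_g(x)|\le C(r+|x-x_0|)^{1-d}$. Schauder estimates on $\Omega\cap B(x,(r+|x-x_0|)/4)$ then give

$$|\nabla^ju_g(x)|\le C(r+|x-x_0|)^{1-d-j},\qquad j=0,1,2.$$

Split $u_g$ by a partition of unity subordinate to $B_{2r}(x_0)$ and the dyadic annuli around it. Extend each piece by Stein's operator and cut it off outside a slightly larger ball or annulus. The sum is a compactly supported extension with the same bounds on $\mathbb R^d$.

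Composing with $T^{-1}$, we obtain an extension $\varphi$ of $\varphi_g$ with $|\nabla^j\varphi(y)|\le C(r+|y-y_0|)^{2-j}W(y)$, where $y_0=T(x_0)$. It satisfies

$$|\varphi(y')-\Pi_1(y;y')|\le C|y'-y|^2\big(W(y)+W(y')\big).$$

If $|y'-y|\le\frac12(r+|y-y_0|)$, this is Taylor's formula. Otherwise both $r+|y-y_0|$ and $r+|y'-y_0|$ are at most $3|y'-y|$, and the three terms on the left can be bounded separately.

Apply the inequality with $y=T$ and $y'=\nabla f$, then with $y'=\nabla f_C$. Subtract, integrate, and use (2.2) and (5.1). □

### 5.3 Proof of Lemma A.2

Suppose that there are counterexamples $f_k,x_k,t_k$ with $\delta_k\to0$. We omit the index where possible.

*Step 1: $a$ is large on a ball.* Choose $x'\in\bar\Omega$ with $|T(x')-\nabla f_C(x)|\le\delta t$. Since $a(x)>t$, we have $|x'-x|\ge t/(2\Lambda)$ for large $k$. In particular $t$ is bounded.

Put $l=t/(4\Lambda)$ and $\kappa=\mu/(8\Lambda)$. Let $z_0$ be the point of the segment $[x,x']$ at distance $l$ from $x$, so that $|x'-z_0|\ge l$. For almost every $z\in\Omega\cap B_{\kappa l}(z_0)$, the monotonicity of $\nabla f_C$ and (2.1) yield

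$$\begin{aligned}(\nabla f_C(z)-T(z))\cdot(z-x)&\ge(\nabla f_C(x)-T(z))\cdot(z-x)\\&\ge(T(x')-T(z_0))\cdot(z-x)-2l(\delta t+\Lambda\kappa l)\\&\ge l\,|x'-z_0|(\mu-\Lambda\kappa)-2l(\delta t+\Lambda\kappa l)\ge\mu l^2/2\end{aligned}$$

for small $\delta$. Because $\Omega$ is convex, it follows that

$$a\ge ct\ \text{ on a subset of }\Omega\cap B_t(x)\text{ of measure at least }ct^d.\tag{5.3}$$

Condition 2 gives $\|e\|_2^2\le C\delta t^2$. Together with (5.2) and (5.3), this gives $t^{d+2}\le C\delta t^2$. Hence $t_k\to0$.

*Step 2: blow-up.* Along a subsequence, $x_k$ converges and $\Omega_k=(\Omega-x_k)/t_k$ converges to a set $H$. Here $H$ is either $\mathbb R^d$ or an open half-space with $0\in\bar H$. Put

$$\phi_k(z)=t_k^{-2}\big[f_{k,C}(x_k+t_kz)-t_kT(x_k)\cdot z\big],$$

and define $\psi_k$ and $m_k$ in the same way from $f_k$ and $m$. Then $|\nabla m_k(z)|\ge\mu|z|$, and $\nabla m_k\to S_0z$ locally uniformly, where $S_0=\lim S(x_k)$. For $R\ge1$, conditions 1 and 2 give

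$$\int_{\Omega_k\cap B_R}|\nabla\phi_k-\nabla m_k|^2\le CLR^d,\qquad\int_{\Omega_k\cap B_R}|\nabla\psi_k-\nabla m_k|^2\to0.\tag{5.4}$$

After adding constants and passing to a subsequence, the convex functions $\phi_k$ converge locally uniformly on $H$ to a convex function $\phi$. Their gradients converge almost everywhere and locally boundedly.

Let $\chi\in C_c(B_{R_0})$ with $R_0\ge1$. By (2.2), $\int_{\Omega_k}\chi(\nabla\phi_k)=\int_{\Omega_k}\chi(\nabla\psi_k)$. If $R$ is large, $|z|>R$ and $|\nabla\phi_k(z)|<R_0$, then $|\nabla\phi_k-\nabla m_k|\ge\mu R/2>1$ at $z$. By condition 1, such points have measure at most $CLR_0^d/R^2$. Condition 2 gives the same bound for $\psi_k$. We may therefore pass to the limit:

$$\int_H\chi(\nabla\phi)\,dz=\int_H\chi(S_0z)\,dz.$$

*Step 3: the limit is a translation.* The gradient of $v=\phi\circ S_0^{-1/2}$ maps Lebesgue measure on $S_0^{1/2}H$ to itself. If this set is a half-space, we may take it to be $\{z_d>0\}$, after a rigid motion and the addition of a linear function to $v$. Then $\partial_dv\ge0$, so the even reflection of $v$ is a finite convex function on $\mathbb R^d$. In either case we obtain a convex function $v$ on $\mathbb R^d$ whose gradient preserves Lebesgue measure.

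The slopes that are subgradients at two distinct points form a null set, and hence so does their preimage under $\nabla v$. As in Caffarelli (1992), it follows that

$$|\partial v(E)|=|(\nabla v)^{-1}(\partial v(E))|=|E|.$$

By (F2), $\nabla\phi(z)-S_0z$ is affine. By (5.4) and Fatou's lemma it is a constant vector $v_0$, and (5.3) shows that $v_0\ne0$.

*Step 4: the translation vanishes.* For $N\ge1$ choose $z_N$ with $|z_N|\le2N$ and $\overline{B_N(z_N)}\subset H$. For large $k$ apply Lemma A.1 with $r=Nt_k$, $x_0=x_k+t_kz_N$ and $F=c\rho_r(\cdot-x_0)v_0/|v_0|$.

On $\{a\le t\}$ we have $W(\nabla f_C)\le CW(T)$, so this set contributes at most $Ct^2/r$. The set $\{a>t\}$ contributes $C\int W\,d\alpha_t$, which is at most $CLt^2/r$ by condition 1 and summation over dyadic balls. The terms containing $e$ are treated in the same way. Dividing by $t$, we get

$$\Big|\int\rho_N(z-z_N)\frac{v_0}{|v_0|}\cdot(\nabla\psi_k-\nabla\phi_k)\,dz\Big|\le\frac{CL}N.$$

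The left side tends to $|v_0|$ as $k\to\infty$. Since $N$ is arbitrary, $v_0=0$, a contradiction. □

### 5.4 Proof of Theorem 3.2

The distribution of $\nabla f$ may be singular, so (F3) cannot be integrated directly. We first average $\varphi$ at a variable scale.

**Lemma A.3.** *Let $j\in\{2,3\}$, $1<p<\infty$, $p'=p/(p-1)$ and $\varphi\in C_c^\infty(\mathbb R^d)$. Then*

$$\Big|\int_\Omega\big[\Pi_{j-1}(T;\nabla f)-\Pi_{j-1}(T;\nabla f_C)\big]dx\Big|\le C\|\nabla^j\varphi\|_{p'}\|e\|_{jp}^j.$$

*Proof.* We may assume $0<\|e\|_{jp}<\infty$. Let $\nu$ be the image of Lebesgue measure on $\Omega$ under $\nabla f$, which is also its image under $\nabla f_C$. On the support of $\nu$ put

$$\ell(y)=\|e\|_{jp}+2\sup_{r>0}\frac1{\nu(B_r(y))}\int_{\{\nabla f\in B_r(y)\}}e\,dx.$$

The supremum is the centred $\nu$-maximal function of the conditional mean of $e$ given $\nabla f$. Besicovitch's maximal theorem therefore gives $\|\ell\|_{L^{jp}(\nu)}\le C\|e\|_{jp}$.

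If $r\ge\ell(y)$, then by Markov's inequality $e\le r$ on at least half of the set $\{\nabla f\in B_r(y)\}$. Hence

$$\nu(B_r(y))\le2|\{T\in B_{2r}(y)\}|\le Cr^d.$$

By this bound and Vitali's covering lemma, the operator

$$\mathcal M_\ell V(y)=\sup_{r\ge\ell(y)}r^{-d}\int_{B_r(y)}|V|$$

maps $L^1(\mathbb R^d)$ into weak $L^1(\nu)$. It is also bounded on $L^\infty$, and by interpolation it maps $L^{p'}(\mathbb R^d)$ into $L^{p'}(\nu)$.

Define $\tilde\varphi(y')=\int\rho(z)\varphi(y'+\ell(y')z)\,dz$. Since $\rho$ reproduces quadratic polynomials, (F3) gives

$$|\tilde\varphi(y')-\Pi_{j-1}(y;y')|\le C\big(|y'-y|+\ell(y')\big)^j\big(V(y)+\mathcal M_\ell V(y')\big).$$

Insert $y=T$ and $y'=\nabla f$ or $\nabla f_C$. The two integrals of $\tilde\varphi$ agree by (2.2). Hölder's inequality and Theorem 3.1 complete the proof. □

For smooth $g$, extend $\varphi_g$ to $\varphi\in C_c^\infty(\mathbb R^d)$ with $\|\nabla^2\varphi\|_{p'}\le C\|g\|_{p'}$, using (F1). By (5.1) and Lemma A.3 with $j=2$,

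$$\Big|\int gD\Big|\le C\|g\|_{p'}\|e\|_{2p}^2.$$

This proves (3.1).

For (3.2), Theorem 3.1 gives $a\le C\epsilon$. We may assume $B_{r_0}(0)\subset\Omega$. For $x\in\Omega$ and $0\le\lambda\le1$ put

$$Q(\lambda)=\int\rho(z)D\big((1-\lambda)x+\lambda r_0z\big)\,dz.$$

Then $|Q'|\le C\epsilon$. Up to a constant factor, $Q'(\lambda)$ is also an integral of the form in Lemma A.1 with $r=\lambda r_0$. For $\lambda\ge\epsilon$ the four weights in that lemma are comparable, so $|Q'(\lambda)|\le C\epsilon^2/\lambda$. Hence

$$|D(x)-Q(1)|\le C\epsilon^2\log(1/\epsilon).$$

Since $Q(1)$ does not depend on $x$ and $\int D=0$, (3.2) follows. □

### 5.5 Proof of Theorem 2.1

We need an expansion of the kernel estimate and a uniqueness statement. Let $\hat w$ be the kernel density estimate, and put

$$\xi_n(x)=(nh^d)^{-1/2}\sum_iK\Big(\frac{x-X_i}h\Big)\sigma(X_i)\varepsilon_i.$$

**Lemma A.4.** *Under (2.3), the event $\mathcal E_n=\{\hat w\ge w/2\text{ on }\bar\Omega\}$ has probability tending to one. On this event,*

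$$\hat m-m=\tau h\,\xi_n/w+h^2b+O(h^4+\tau h^2),\qquad\nabla\hat m-T=\tau h\,\nabla\xi_n/w+O(h^2+\tau h),$$

*where the remainders are bounded in every moment, uniformly in $x\in\bar\Omega$. All moments of $h^j\nabla^j\xi_n$ are uniformly bounded, and $\xi_n(x+h\,\cdot)/w(x)$ converges in law to $s(x)G$ in $C^1_{\rm loc}$. The vectors $h\nabla\xi_n$ at two points converging to $x$, whose distance divided by $h$ tends to infinity, are asymptotically independent.*

*Proof.* Write $\hat m-m=(\tau h\xi_n+R_n)/\hat w$, where

$$R_n(x)=(nh^d)^{-1}\sum_iK\Big(\frac{x-X_i}h\Big)\big(m(X_i)-m(x)\big).$$

Taylor expansion of the means and Rosenthal's inequality give the bounds for $\xi_n$ and, in every moment,

$$R_n=h^2wb+O(h^4+\tau h^2),\qquad\nabla R_n=O(h^2+\tau h),$$

$$\hat w-w=O(h^2+\tau h),\qquad\nabla\hat w-\nabla w=O(h^2+\tau).$$

The last two bounds and Sobolev's embedding show that $\hat w\to w$ uniformly in probability. The expansions now follow from the quotient rule. The limit statements follow from Lyapunov's central limit theorem and the compact support of $K$. Tightness follows from the moment bounds on the derivatives. □

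**Lemma A.5.** *Let $\zeta$ be a stationary rearrangement of $\eta_x$, and let $\bar\zeta=\lim_{N\to\infty}\rho_N*\zeta(0)$ be its ergodic mean. Then $\zeta-\bar\zeta$ is a function of $\eta_x$, and it is the same function for all $\zeta$. It is the unique field $Z_x$, and $(\eta_x,Z_x)$ is ergodic.*

*Proof.* This is a variant of the uniqueness theorem of Huesmann (2016), and we give a direct argument. After a linear change of variables, $S(x)=I$. Take two stationary rearrangements $\zeta,\zeta'$ that are conditionally independent given $\eta_x$. The triple is then stationary. Put

$$\vartheta(y)=\sup_z\{-\zeta(z)-\tfrac12|y-z|^2\},\qquad J(v)=\zeta(0)+\vartheta(v)+\tfrac12|v|^2\ge0.$$

Almost surely $\zeta$ is differentiable at $0$. By the convexity in (2.4), $J(v)=0$ if and only if $v=\nabla\zeta(0)$.

Let $\nu$ be the common image of Lebesgue measure under $z+\nabla\zeta(z)$ and $z+\nabla\zeta'(z)$, and let $I_0=[0,1)^d$. For Borel $\chi\ge0$, stationarity gives

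$$\begin{aligned}E\chi\big(\vartheta(\nabla\zeta'(0))\big)&=\sum_{k\in\mathbb Z^d}E\int_{I_0}1\{z+\nabla\zeta'\in I_0+k\}\,\chi\big(\vartheta(z+\nabla\zeta')\big)dz\\&=\sum_{k\in\mathbb Z^d}E\int_{I_0-k}1\{z+\nabla\zeta'\in I_0\}\,\chi\big(\vartheta(z+\nabla\zeta')\big)dz=E\int_{I_0}\chi(\vartheta)\,d\nu.\end{aligned}$$

The same identity holds with $\nabla\zeta$ in place of $\nabla\zeta'$. Hence $\vartheta(\nabla\zeta'(0))$ has the law of the integrable variable $\vartheta(\nabla\zeta(0))$, and

$$0\le EJ(\nabla\zeta'(0))=\tfrac12E|\nabla\zeta'(0)|^2-\tfrac12E|\nabla\zeta(0)|^2.$$

By symmetry the right side is zero, so $\nabla\zeta=\nabla\zeta'$ almost surely.

Applied to two copies of the same $\zeta$, this shows that $\nabla\zeta$ is a function of $\eta_x$. So is $\zeta-\bar\zeta$, which depends only on $\nabla\zeta$. Finally, $\eta_x$ has finite range and is therefore ergodic. Any jointly stationary function of it is ergodic too, so its ergodic mean equals its expectation. □

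We now prove the theorem. Replace $\hat m$ by $m$ outside $\mathcal E_n$, and take $f=\hat m$.

*Step 1: the local limit.* Let $U$ be uniform on $\Omega$ and independent of the data. On $\Omega_n=(\Omega-U)/\tau$ put

$$\eta^n(z)=\tau^{-2}(\hat m-m)(U+\tau z),\qquad\zeta^n(z)=\tau^{-2}(\hat m_C-m)(U+\tau z).$$

Since $h=O(\tau)$, Lemma A.4 and Theorems 3.1 and 3.2 give, for every $q<\infty$,

$$\sup_{n,z}E\Big[1\{z\in\Omega_n\}\big(|\eta^n|+|\nabla\eta^n|+|\zeta^n|+|\nabla\zeta^n|\big)^q(z)\Big]<\infty.\tag{5.5}$$

By Morrey's inequality the fields are tight for locally uniform convergence. Along a subsequence, $(U,\eta^n,\zeta^n)$ thus converges in law to $(U,\gamma^2b(U)+\eta_U,\zeta)$ for some field $\zeta$.

The function $\frac12z^\top S(U)z+\zeta$ is a limit of convex functions. It is therefore convex, and $\nabla\zeta^n$ converges jointly in $L^q_{\rm loc}$. The laws of $U$ and $U+\tau z$ differ by $O(\tau)$ in total variation, so the limit is stationary given $U$.

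If $\gamma>0$, Lemma A.4 shows that $\nabla\eta^n\to\nabla\eta_U$ jointly as well. If $\gamma=0$, the asymptotic independence in Lemma A.4 and Chebyshev's inequality give instead

$$\int_B\chi(z,\nabla\eta^n(z))\,dz\to\int_BE\big[\chi(z,s(U)\nabla G(0))\mid U\big]dz\tag{5.6}$$

in probability, for every ball $B$ and every continuous $\chi$ of polynomial growth.

Put $T_n(z)=(T(U+\tau z)-T(U))/\tau$. For $\chi\in C_c(\mathbb R^d)$, (2.2) gives

$$\int_{\Omega_n}\chi(T_n+\nabla\zeta^n)=\int_{\Omega_n}\chi(T_n+\nabla\eta^n).$$

Since $|T_n(z)|\ge\mu|z|$, (5.5) with $q=d+1$ shows that the region $|z|>R$ contributes $O(1/R)$ in expectation. Passing to the limit yields the identity in (2.4). For $\gamma=0$ we use (5.6) and the translation invariance of Lebesgue measure.

By Lemma A.5, $Z_x$ exists and is unique for almost every $x$, and $\zeta=Z_U+\bar\zeta$. By (5.5), $\Gamma\in L^q$ for all $q<\infty$. By (F1) and duality, the same holds for $P$.

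*Step 2: the mean $\bar\zeta$.* Define

$$M_n=\tau^{-2}\big[(\nabla\hat m-T)^{\otimes2}-(\nabla\hat m_C-T)^{\otimes2}\big]-\Gamma$$

on $\Omega$, and $M_n=0$ elsewhere. By Step 1, $\rho_{N\tau}*M_n(U)$ converges in law to

$$\rho_N*\big(\nabla\eta_U^{\otimes2}-\nabla Z_U^{\otimes2}\big)(0)-\Gamma(U).$$

For $\gamma=0$, by (5.6), $\nabla\eta_U^{\otimes2}$ is to be replaced by $\Sigma(U)$. The ergodic theorem shows that this limit tends to zero in $L^2$ as $N\to\infty$. Moreover $E\|M_n\|_4^4$ is bounded, which gives uniform integrability and makes the boundary layer negligible. Hence

$$\lim_{N\to\infty}\limsup_nE\|\rho_{N\tau}*M_n\|_{L^2(\mathbb R^d)}^2=0.\tag{5.7}$$

Put $r=N^2\tau$, and let $\Omega^r$ be the set of points of $\Omega$ at distance more than $r$ from $\partial\Omega$. Let $g$ be supported in $\Omega^r$ with $\|g\|_2\le1$, and put $g_r=\rho_r*g$. By (F1), $\varphi_{g_r}$ has a smooth extension $\varphi$, supported in a fixed ball, with $\|\varphi\|_{W^{2,2}}\le C$ and $\|\varphi\|_{W^{3,2}}\le C/r$.

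Write $\Phi=\nabla^2\varphi(T)$. Then (5.1), (2.5) and Lemma A.3 with $j=3$ and $p=2$ give

$$\Big|\int g_r\Big(\frac D{\tau^2}-P\Big)\Big|\le\frac12\Big|\int\Phi:M_n\Big|+\frac{C\|e\|_6^3}{N^2\tau^3}.$$

Since $\|\Phi\|_2\le C$ and $\|\Phi-\rho_{N\tau}*\Phi\|_2\le CN\tau/r=C/N$, we have

$$\Big|\int\Phi:M_n\Big|\le C\|\rho_{N\tau}*M_n\|_2+\frac CN\|M_n\|_2.$$

Take the supremum over $g$, and use (5.7) and $E\|e\|_6^3=O(\tau^3)$. We obtain

$$\lim_{N\to\infty}\limsup_nE\big\|\rho_r*(D/\tau^2-P)\big\|_{L^2(\Omega^r)}=0.$$

Now $\rho_r*(D/\tau^2)(U)=\rho_{N^2}*(\eta^n-\zeta^n)(0)$. As $n\to\infty$ and then $N\to\infty$, this converges to $\gamma^2b(U)-\bar\zeta$. Also $\rho_r*P\to P$ in $L^2$ as $n\to\infty$. Therefore

$$\bar\zeta=\gamma^2b(U)-P(U).$$

In particular, the limit in Step 1 does not depend on the subsequence and is ergodic given $U$.

*Step 3: spatial averages.* Fix $N$. By (5.5) and the continuity of $\Psi$, the integral in the theorem equals, up to $o_P(1)$,

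$$|\Omega|\;E\Big[1\{B_N\subset\Omega_n\}\int\rho_N(z)\,\Psi\big(U,\eta^n(z),\zeta^n(z)\big)dz\ \Big|\ \text{data}\Big].$$

Let $\bar\Psi(x)$ be the expectation on the right side of the theorem. By Steps 1 and 2, (5.5) and the ergodic theorem, the $L^1$-distance between $\bar\Psi(U)$ and the expression inside the conditional expectation tends to zero as $n\to\infty$ and then $N\to\infty$. This proves the theorem. □

### 5.6 Proof of Corollary 2.2

Lemma A.4 gives $\|e\|_{2p}=O_P(h^2+\tau)$, so (a) follows from (3.1). Part (b) is Theorem 2.1 with $\Psi(x,u,v)=|v|^p$. For (c), take $\Psi(x,u,v)=|v+P_0(x)|^p$ with $P_0$ continuous and close to $P$ in $L^p$. □
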